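# A SHORT PROOF OF THE STEGEMAN–LAM UNIQUENESS CONDITION FOR TENSOR DECOMPOSITIONS WITH LINEARLY DEPENDENT LOADINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the condition of Stegeman and Lam for uniqueness of one component matrix in a PARALIND decomposition. As in their theorem, the three component matrices have full column rank. One dimension count gives an identity between matrix ranks, from which the theorem can be read off. Only one unfolding of the core array needs to have full column rank, instead of all three. Together with a combinatorial argument, the identity also proves their partial uniqueness condition under these weaker rank assumptions.

**Key words.** PARALIND, CONFAC, tensor decomposition, uniqueness, partial uniqueness

**AMS subject classifications.** 15A69, 62H25

## 1. Introduction.

A real order-3 tensor is identified here with an $I\times J\times K$ array $\underline X$. A Candecomp/Parafac (CP) decomposition [3], [7] writes $\underline X$ as a sum of $R$ outer products of vectors. In the PARALIND decomposition of Bro et al. [2], these vectors obey known linear relations:

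$$\underline X=\sum_{r=1}^R (A\psi_r)\circ(B\phi_r)\circ(C\omega_r). \tag{1.1}$$

The component matrices $A$, $B$, $C$ have sizes $I\times R_1$, $J\times R_2$, $K\times R_3$. The vectors $\psi_r,\phi_r,\omega_r$ are the columns of fixed constraint matrices $\Psi,\Phi,\Omega$. We abbreviate (1.1) as $(A\Psi,B\Phi,C\Omega)$. The CONFAC model of de Almeida, Favier, and Mota [1] is a special case. A survey is given in [6].

Uniqueness of tensor decompositions has long been studied through the ranks of linear combinations of slices. The method goes back to Kruskal [9], whose proof Landsberg [10] shortened by phrasing it without coordinates. Jiang and Sidiropoulos [8] applied it to CP with full column rank in one mode. Related conditions appear in De Lathauwer [4] for block terms, and in Domanov and De Lathauwer [5] for a single CP component matrix.

For PARALIND, Stegeman and de Almeida [11] derived a uniqueness condition for $A$ from Kruskal's permutation lemma. Stegeman and Lam [12, Theorem 2.3] obtained a sharper condition without that lemma. Their proof, the simplest earlier one that we know, works with matrix unfoldings and imports two auxiliary results from [11] and [1].

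Below, we prove the theorem of Stegeman and Lam directly from (1.1). Comparing the ranks of slice combinations, and applying the uniqueness condition to the columns of a transition matrix, are ideas that we take from [12]. The simplification is to prove equality of the ranks first, for all slice combinations at once, before anything is known about the alternative to $A$. The transition matrix then comes from the case of rank zero, and the auxiliary results are not needed.

The remainder is arranged as follows. Section 2 states the theorem, and section 3 gives an example. Section 4 treats partial uniqueness. Section 5 compares our proof with that of [12]. The proofs are in Appendices A and B, and rely on no cited results.

## 2. A uniqueness condition for PARALIND.

An *alternative decomposition* is a decomposition $(\bar A\Psi,\bar B\Phi,\bar C\Omega)$ of the same array (1.1) with the same constraint matrices. Nothing is assumed about the ranks of $\bar A,\bar B,\bar C$.

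**Definition 2.1.** *The matrix $A$ is unique up to permutation and scaling if every alternative decomposition has $\bar A=A\Pi\Lambda$ for a permutation matrix $\Pi$ and a nonsingular diagonal matrix $\Lambda$.*

Let $e_j$ be the $j$th unit vector, and let $w(d)$ count the nonzero entries of a vector $d$. For $d\in\mathbb R^{R_1}$, put

$$H(d)=\Phi\operatorname{diag}(\Psi^Td)\,\Omega^T,\qquad N_j=\operatorname{rank}H(e_j).$$

The assumptions of [12] involve the unfoldings of the core array $\sum_r\psi_r\circ\phi_r\circ\omega_r$. With $\odot$ the columnwise Kronecker product, these are

$$G_1=(\Phi\odot\Omega)\Psi^T,\qquad G_2=(\Omega\odot\Psi)\Phi^T,\qquad G_3=(\Psi\odot\Phi)\Omega^T.$$

The vector $G_1d$ lists the entries of $H(d)$. So $G_1$ has full column rank precisely when

$$H(d)=0\quad\text{only for}\quad d=0. \tag{2.1}$$

**Theorem 2.2.** *In the decomposition $(A\Psi,B\Phi,C\Omega)$, let $A$, $B$, $C$, and $G_1$ have full column rank. Suppose that, for every basis $d_1,\dots,d_{R_1}$ of $\mathbb R^{R_1}$,*

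$$\operatorname{rank}H(d_j)=N_j\ \text{ for all } j\quad\Longrightarrow\quad w(d_j)=1\ \text{ for all } j. \tag{2.2}$$

*Then $A$ is unique up to permutation and scaling.*

*Proof.* The proof is given in Appendix A. $\square$

Condition (2.2) is condition (2.9) of [12]. Thus Theorem 2.2 contains [12, Theorem 2.3], which further assumes that $G_2,G_3$ have full column rank and that $\Psi,\Phi,\Omega$ have full row rank and no zero columns.

It also contains the result of Stegeman and de Almeida, as stated in [12, Theorem 2.2]. That result makes no assumption on $G_2,G_3$, but requires for all $d\ne0$ that

$$\operatorname{rank}H(d)\le\max_jN_j\quad\Longrightarrow\quad w(d)=1. \tag{2.3}$$

Applying (2.3) to each $d_j$ gives (2.2).

## 3. An example of uniqueness in PARALIND.

The following decomposition satisfies the assumptions of Theorem 2.2, but not those of either earlier theorem.

*Example 1.* Let $A,B,C$ have full column rank, with $R_1=3$, $R_2=R=5$, and $R_3=4$. Take

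$$\Psi=[e_1\ e_1\ e_2\ e_3\ e_3],\qquad\Phi=I_5,\qquad\Omega=[e_1\ e_1\ e_2\ e_3\ e_4].$$

For $d=(\alpha_1\ \alpha_2\ \alpha_3)^T$ we get

$$H(d)=\begin{bmatrix}\alpha_1&0&0&0\\ \alpha_1&0&0&0\\ 0&\alpha_2&0&0\\ 0&0&\alpha_3&0\\ 0&0&0&\alpha_3\end{bmatrix}.$$

So (2.1) holds and $(N_1,N_2,N_3)=(1,1,2)$. Rank 1 occurs only at multiples of $e_1$ or $e_2$. In a basis with the ranks prescribed in (2.2), the vector $d_3$ must therefore have $\alpha_3\neq0$, and rank 2 makes it a multiple of $e_3$. Hence (2.2) holds, and $A$ is unique up to permutation and scaling.

Condition (2.3) fails at $d=e_1+e_2$. Theorem 2.3 of [12] does not apply either, since the first two columns of $G_2$ coincide. Note that replacing the first two columns $b_1,b_2$ of $B$ by $b_1+b_2$ and $0$ gives an alternative in which $\bar B$ is rank deficient.

## 4. A partial uniqueness condition for PARALIND.

Partition the columns of $A$ as $[A_1|\cdots|A_F]$. Partition $\bar A$ and the vectors of $\mathbb R^{R_1}$ in the same way.

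**Definition 4.1.** *The matrix $A$ is partially unique for this partition if every alternative decomposition has $\bar A_f=A_{\pi(f)}S_f$, $f=1,\dots,F$, for a permutation $\pi$ and nonsingular matrices $S_f$.*

When $A$ has full column rank, $\pi$ and the $S_f$ are determined by $\bar A$.

Let $d^{(c)}\in\{0,1\}^F$ indicate which parts of $d$ are nonzero. Let $E_f$ be the space of vectors that vanish outside part $f$. Let $M_f$ be the maximal (equivalently, generic) rank of $H(d)$ for $d\in E_f$.

**Theorem 4.2.** *In the decomposition $(A\Psi,B\Phi,C\Omega)$, let $A$, $B$, $C$, and $G_1$ have full column rank. Suppose that, for all $d_1,\dots,d_F$ with $d_1^{(c)},\dots,d_F^{(c)}$ linearly independent,*

$$\operatorname{rank}H(d_f)=M_f\ \text{ for all } f\quad\Longrightarrow\quad w(d_f^{(c)})=1\ \text{ for all } f. \tag{4.1}$$

*Then $A$ is partially unique.*

*Proof.* The proof is given in Appendix B. $\square$

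The partial uniqueness condition [12, Theorem 5.3] concerns a partition of $B\Pi_b$, where $\Pi_b$ is a permutation matrix. It follows by applying Theorem 4.2 to the component matrices $B\Pi_b,C,A$ and the constraint matrices $\Pi_b^T\Phi,\Omega,\Psi$. Of the three unfoldings, only $G_2$ then needs full column rank.

## 5. Discussion.

The proof of Theorem 2.3 in [12, Appendix A] takes four steps before the uniqueness condition is applied.

1. The problem is reduced to $A=I_{R_1}$ by [11, Lemma 3.4].
2. The mode-1 unfolding and the rank of a Kronecker product show that $\bar A$ is invertible.
3. The unfolded equation is multiplied by $\bar A^{-T}$, and its columns are folded back into matrices.
4. Full column rank of $\bar B$ and $\bar C$ is taken from [12, Proposition 2.4], whose proof is in [1] and [11]. This step needs the assumptions on $G_2$ and $G_3$.

Our proof has no counterpart to steps 1 and 3. Step 2 becomes the rank-zero case of the identity (A.2), which has to be proved in any case. Step 4 gives way to a dimension count. The count rests on the standard fact that the fibers of a tensor lie in the column space of the corresponding component matrix. It shows only that $\bar B$ and $\bar C$ are injective on the subspaces where they act. This is all that a comparison of ranks needs, and it remains true when the conclusion of step 4 fails, as in Example 1.

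For partial uniqueness, our aim is completeness rather than brevity. In [12, Appendix B], independence of the vectors $d_f^{(c)}$ is attributed to nonsingularity of the transition matrix. Nonsingularity alone does not suffice: with parts of size one, the independent vectors $(1,1)^T$ and $(1,-1)^T$ have the same indicator vector. Appendix B supplies the missing argument and confirms the theorem as stated.

Both proofs hold unchanged for complex decompositions, with $^T$ the ordinary transpose.

## Appendix A: Proof of Theorem 2.2.

Fix an alternative decomposition. Sum the $I$ horizontal slices of (1.1) with weights $x_1,\dots,x_I$. The two decompositions give

$$B\,H(A^Tx)\,C^T=\bar B\,H(\bar A^Tx)\,\bar C^T\qquad\text{for all }x\in\mathbb R^I. \tag{A.1}$$

Let $V$ be the span of the columns of all the matrices $H(d)$. Since $A^T$ and $C^T$ are surjective, the columns of the left side of (A.1) span $BV$ as $x$ varies. The columns of the right side lie in $\bar BV$. Hence $\dim\bar BV\ge\dim BV=\dim V$, so $\bar B$ is injective on $V$. Transposing (A.1) shows likewise that $\bar C$ is injective on the span of the columns of all $H(d)^T$. Thus none of the four outer factors in (A.1) changes the rank, and

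$$\operatorname{rank}H(A^Tx)=\operatorname{rank}H(\bar A^Tx)\qquad\text{for all }x. \tag{A.2}$$

By (2.1), the case of rank zero says that $A^T$ and $\bar A^T$ have the same null space. So $\bar A^T=DA^T$ with $D$ nonsingular. As $A^T$ is surjective, (A.2) becomes

$$\operatorname{rank}H(Dy)=\operatorname{rank}H(y)\qquad\text{for all }y\in\mathbb R^{R_1}. \tag{A.3}$$

Taking $y=e_j$, we see that the columns of $D$ form a basis with the ranks prescribed in (2.2). Each therefore has one nonzero entry. Since $D$ is nonsingular, $D^T=\Pi\Lambda$, and $\bar A=AD^T=A\Pi\Lambda$. $\square$

## Appendix B: Proof of Theorem 4.2.

The derivation of (A.3) did not use (2.2). So again $\bar A=AD^T$, where $D$ is nonsingular and satisfies (A.3). Split $D$ into blocks $D_{hf}$ according to the partition. Let $P$ be the $F\times F$ matrix with $p_{hf}=1$ if $D_{hf}\ne0$, and $p_{hf}=0$ otherwise. We show that $P$ is a permutation matrix.

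Choose $g_f\in E_f$ such that $\operatorname{rank}H(g_f)=M_f$ and $(Dg_f)^{(c)}$ is column $f$ of $P$. This is possible because it suffices to avoid the zeros of finitely many nonzero polynomials on $E_f$: one minor of order $M_f$, and one linear form for each nonzero block $D_{hf}$. Note that $g_f\ne0$, since $M_f\ge1$ by (2.1).

For $Z\subseteq\{1,\dots,F\}$, write $P_Z$ for the principal submatrix of $P$ on $Z$, and $D_Z$ for the corresponding block submatrix of $D$. Take $Z$ maximal such that $P_Z$ is nonsingular, with the empty set allowed. Let $Y$ be its complement, and put

$$d_f=Dg_f\quad(f\in Z),\qquad d_f=g_f\quad(f\in Y).$$

By (A.3), $\operatorname{rank}H(d_f)=M_f$ for all $f$. Also, $d_f^{(c)}=e_f$ for $f\in Y$, so

$$\det[d_1^{(c)}\ \cdots\ d_F^{(c)}]=\det P_Z\ne0.$$

By (4.1), each column of $P$ indexed by $Z$ contains a single 1. Since $P_Z$ is nonsingular, it is a permutation matrix. Listing $Z$ before $Y$, we obtain

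$$P=\begin{bmatrix}P_Z&*\\0&P_Y\end{bmatrix},\qquad D=\begin{bmatrix}D_Z&*\\0&D_Y\end{bmatrix}. \tag{B.1}$$

Suppose that $Y$ is nonempty. Then $D_Y$ is nonsingular, so $P_Y$ has no zero column. Consider the directed graph on $Y$ with an arc $f\to h$ whenever $p_{hf}=1$, loops included. Every vertex has an outgoing arc, so there is a directed cycle. Let $L$ be the vertex set of a shortest one. Any further arc within $L$ would produce a shorter cycle, so $P_L$ is a permutation matrix. By (B.1), $\det P_{Z\cup L}=\det P_Z\det P_L\ne0$, contradicting the maximality of $Z$.

Hence $Y$ is empty and $P$ is a permutation matrix. Let $D_{f,\pi(f)}$ be the nonzero block in block row $f$ of $D$. It is alone in its block row and its block column, so it has full row and column rank and is nonsingular. Finally, $\bar A=AD^T$ gives $\bar A_f=A_{\pi(f)}D_{f,\pi(f)}^T$ for every $f$. $\square$
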